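# ONE LEARNED INDEX FOR EVERY ERROR MEASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned index predicts the position of a key with a few linear segments. Letting the error bound ϵ vary between segments can improve the mean error. However, an index is also judged by its worst case and its tail, and each measure asks for a different choice of ϵs. In this paper, we ask whether one choice can serve them all. We prove that every dataset of $n$ keys has an index with $O(N\log^2(2n/N))$ segments whose error is at most **twice** that of every $N$-segment index, under **every symmetric norm at once**. The factor 2 is optimal: any smaller factor can require $\Omega(n)$ segments. For every factor above 2, we determine the worst-case size. It is $\Theta(N\log(2n/N))$ for all symmetric norms and $\Theta(N\sqrt{\log(2n/N)})$ for all $\ell_p$ norms, and the latter is attained in near-linear time. In contrast, a minimum-size index with fixed ϵ can need $\Omega(n)$ segments to come within any constant factor.

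## 1 INTRODUCTION

Learned indexes (Kraska et al., 2018) replace much of a search tree by a model that maps keys to positions. Methods such as FITing-Tree (Galakatos et al., 2019) and PGM (Ferragina & Vinciguerra, 2020) use linear segments that share one error bound ϵ. Chen et al. (2023) proposed giving each segment its own bound. They tune these bounds for the trade-off between the number of segments and the mean absolute error (*MAE*), guided by a model with i.i.d. key intervals. They then observe experimentally that the 99th percentile latency does not suffer.

This observation raises a question that does not arise with fixed ϵ. Once the bounds can vary, they must be tuned for something. The mean error draws segments to long, mildly irregular localities. The maximum error draws them to short, very irregular ones. The mean of the worst 1% may draw them elsewhere again. *Can one index be nearly optimal for all these measures? How nearly, and with how many extra segments?*

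We answer these questions without assumptions on the keys. Table 1 summarizes the results.

Table 1: Worst-case number of segments needed to come within a fixed factor $C$ of every $N$-segment index. Here $5\le N\le n$ and $L=\log(2n/N)$.

| Requirement | $1\le C<2$ | $C=2$ | $C>2$ |
|---|---|---|---|
| All symmetric norms | $\Theta(n)$ | $\Omega(NL)$, $O(NL^2)$ | $\Theta(NL)$ |
| All $\ell_p$ norms | $\Theta(n)$ | $\Omega(N\sqrt L)$, $O(NL^2)$ | $\Theta(N\sqrt L)$ |
| *MAE* alone, PGM with the best fixed ϵ | $\Omega(n)$ | $\Omega(n)$ | $\Omega(n)$ |

Our contributions are the following:

- We show that 2 is exactly the best factor that a compact index can guarantee under all symmetric norms.
- We give matching upper and lower size bounds for every larger factor, and a near-linear time algorithm for the $\ell_p$ norms.
- We separate dynamic from fixed ϵ in the worst case. As a by-product, we reduce the size of the universal wavelet representation of Guha & Harb (2008) to $O(B\sqrt{\log n})$ terms.

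## 2 BACKGROUND

**Theory of Learned Indexes.** Ferragina et al. (2020) and Chen & Zhang (2026) analyze segment lengths for fixed ϵ on random keys. Zeighami & Shahabi (2024) and Croquevielle et al. (2026) prove lower bounds that relate model size to accuracy. Alpay & Sarıoğlu (2026) optimize per-segment error radii for a given workload. These works treat one objective at a time. To our knowledge, simultaneous guarantees have not been studied for learned indexes.

**Simultaneous Approximation.** The closest result is due to Guha & Harb (2008). They construct one wavelet representation that is within $O(\log n)$ of the best $B$-term representation in every $\ell_p$ norm. Their construction stores $B\log^2 n$ terms, and their overview states $O(B\log n)$. In combinatorial optimization, Goel & Meyerson (2006) and Golovin et al. (2008) combine solutions for logarithmically many norms, a device that we also use. Gupta et al. (2023) prove a square-root-logarithmic lower bound for portfolios of facility location solutions, and our multi-scale datasets follow the same principle.

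Combining indexes has an additional difficulty. A client can use the nearest open facility, but a query cannot use the most accurate of several predictions, because its true position is unknown. Each key must receive a single prediction. This is the source of the threshold at 2.

## 3 LEARN ONE INDEX FOR ALL NORMS

### 3.1 Problem Formulation and Motivation

A dataset consists of real keys $x_1<\dots<x_n$, with $x_i$ stored at position $i$. An *index* $\mathbf S$ partitions $[n]$ into intervals, called segments, and assigns an affine function to each. Its error vector $e(\mathbf S)$ has entries $|\mathbf S(x_i)-i|$. The ϵ of a segment is its largest error, and it may differ between segments. Throughout, $1\le N\le n$, logarithms have base 2, and $L=\log(2n/N)$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the norms $\|\cdot\|_p$ for $p\in[1,\infty]$, and $\mathrm{top}_k$, the sum of the $k$ largest absolute values. Up to scaling, these include the *MAE*, the maximum error, and the mean error of the $k$ worst keys. We use three standard facts.

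- **(F1)** A symmetric norm is monotone in the absolute values of the coordinates. It does not increase when coordinates are averaged within the parts of a partition.
- **(F2)** For $e\ge0$, we have $\mathrm{top}_k(e)=\max\{\langle w,e\rangle:0\le w_i\le1,\ \sum_iw_i\le k\}$. Also, $\mathrm{top}_k(e)/k$ is nonincreasing in $k$.
- **(F3)** If $\mathrm{top}_k(u)\le\mathrm{top}_k(v)$ for all $k$, then $\|u\|\le\|v\|$ for every symmetric norm (Fan, 1951).

A *competitor* is any index $\mathbf S^*$ with at most $N$ segments, and $e^*$ denotes its error vector. We call $\mathbf S$ **$C$-universal** for a family of norms if

$$\|e(\mathbf S)\|\le C\,\|e^*\|\quad\text{for every norm in the family and every competitor.}\tag{1}$$

Thus the competitor may be tuned to the norm, while $\mathbf S$ may not.

### 3.2 Overall Framework

Our constructions have two modules. A *partitioner* cuts $[n]$ into intervals called *cells*. A *fitter* then covers each cell with a few segments, looking only at the keys of that cell.

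A cell is *clean* for a competitor if it lies within one of the competitor's segments. On a clean cell, the competitor is a line $\ell(x)=ax+a_0$ with *residuals* $r_i=\ell(x_i)-i$. The fitter has to compete with all such lines at once. The partitioner has to ensure that competing on clean cells is enough.

### 3.3 The Optimal Error Guarantee

**Theorem 1.** *For every dataset and every $N$, there is an index with $O(NL^2)$ segments that is 2-universal for all symmetric norms.*

In particular, the *MAE*, the largest ϵ, and the mean error of the $k$ worst keys, for every $k$, are each within twice their own optimum. Theorem 3 shows that 2 cannot be lowered. The main step is the following fitter.

**Lemma 1.** *Every cell of $m$ keys has an index with $O(\log(2m))$ segments whose errors $v_i$ have the following property. For every line and every subset $T$ of the cell, there are weights $w_j$ on the cell such that*

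$$\sum_{i\in T}v_i\le\sum_jw_j|r_j|,\qquad 0\le w_j\le1.95,\qquad \sum_jw_j\le2|T|.$$

We outline the argument here and give the full proof in Appx. A.

• **Predicting with centroids.** We predict along segments that join weighted centroids of the data. At such a point, the residual of any line is an average of its residuals at keys. Each of our errors is therefore at most one residual plus one average of residuals, which gives total weight $2|T|$.

• **Keeping each weight below 2.** If $T$ occupies little of a locality, the averages are spread thinly. If it occupies most of it, we compare with a centroid halfway between the mean and the median.

• **A grid without loss.** The gap between 1.95 and 2 lets us compare our $k$ worst keys with slightly more than $k$ keys of another index. This cancels the usual loss from restricting $k$ to a geometric grid.

### 3.4 The Optimal Index Size

Any slack above 2 allows a smaller index.

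**Theorem 2.** *Let $C>2$, $\eta=\min(C-2,1)$ and $\Lambda=1+L/\log(C/2)$. Every dataset has*

*(a) an index with $O(\eta^{-1}N\Lambda)$ segments that is $C$-universal for all symmetric norms;*

*(b) an index with $O(\eta^{-2}N\sqrt\Lambda)$ segments that is $C$-universal for all $\ell_p$ norms. It can be built with $O(nL\Lambda)$ comparisons, arithmetic operations and real powers.*

Here the fitter needs only a bounded number of segments per cell.

**Lemma 2.** *Given a cell of $m$ keys and an integer $K\ge1$, one can compute in $O(m)$ time a partition of the cell into blocks and an index with at most $3K$ segments such that, for every line and every key $i$ in a block $B$, the error satisfies*

$$v_i\le|r_i|+\operatorname{avg}_B|r|+\tfrac9K\operatorname{avg}_{\rm cell}|r|.$$

**Partitioner.** For part (b), we adapt the iterative merging of Acharya et al. (2017). We repeatedly merge adjacent pairs of cells, and each $p$ may veto a merge whose $\ell_p$ error stands out among the candidates. The next lemma shows that all the norms together issue few vetoes.

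**Lemma 3.** *Let $\gamma>1$, let $Q\ge1$ be an integer, and let $v^1,\dots,v^P$ be nonzero vectors with at most $d$ coordinates each. Suppose that each $i$ has an exponent $p_i\in[1,\infty]$ such that $\|v^j\|_{p_i}\le\|v^i\|_{p_i}/\gamma$ for all but at most $Q-1$ indices $j\ne i$. Then*

$$P\le2Q\Big(1+\sqrt{\tfrac{\log d}{2\log\gamma}}\Big).$$

The square root appears because $\log\|v\|_p$ is convex in $1/p$. It is the one familiar from polygonal approximation of convex functions (Rote, 1992), and the reduction to $Q=1$ is in the spirit of Clarkson & Shor (1989). The proofs are in Appx. B.

## 4 HARD DATASETS AND AN APPLICATION

### 4.1 Dataset Settings

Our datasets have the form $x_i=i+z_i$. A *tooth* of height $h$ and even width $m\ge2h$ is a run of $m$ keys with displacements $z=h(1-t/m)$ for $t=0,\dots,m-1$. Outside the teeth, $z_i=0$. The displacement never drops by more than $1/2$ in one step, so the keys are increasing.

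One segment fits a tooth exactly, and the line $y=x$ has error at most $h$ on it. A *twin* is a pair of adjacent equal teeth. A run of keys is *uncut* if it lies within one segment.

**Lemma 4.** *Every line has total error at least $mh/8$ on a twin.*

All proofs for this section are in Appx. C and Appx. D.

### 4.2 Overall Lower Bounds

**Theorem 3.** *(a) For $1\le C<2$ and every $N$, some dataset of $n$ keys requires $\Omega((2-C)^2n)$ segments for $C$-universality, even for just the two norms $\ell_1$ and $\ell_\infty$.*

*(b) For $C\ge2$ and $N\ge4$, some dataset of $n$ keys requires $\Omega(N\sqrt{1+L/\log C})$ segments for all $\ell_p$ norms, and some dataset requires $\Omega(N(1+L/\log C))$ segments for all symmetric norms.*

Part (b) matches Theorem 2 for each fixed $C>2$, and uniformly over $C\ge3$. The bounds do not depend on fractional errors. Apart from the trivial range $L=O(\log C)$ in (b), we prove them under the weaker requirement

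$$\|e(\mathbf S)\|\le C\,(\|e^*\|+\|\mathbf 1\|),\tag{2}$$

where $\mathbf 1$ is the all-ones vector. This allows both indexes to round their predictions.

### 4.3 The Necessity of Dynamic ϵ

PGM computes an index with the fewest segments among those with all errors at most ϵ. We call any such index *ϵ-minimal*.

**Proposition 4.** *For every $C\ge1$ and $N\ge5$, there is a dataset of $n$ keys on which, for every ϵ, every ϵ-minimal index that satisfies (2) for $\ell_1$ has $\Omega(n/C^2)$ segments.*

For constant $N$ and $C>2$, varying ϵ thus reduces the worst-case size from $\Omega(n)$ to $O(\sqrt{\log n})$, while also covering every other $\ell_p$ norm.

### 4.4 Case Study: Wavelet Synopses

**Proposition 5.** *Let $(\psi_i)$ be an orthonormal basis of $\mathbb R^n$. Suppose that each coordinate lies in at most $J$ supports, and that $\|\psi_i\|_p\|\psi_i\|_{p'}\le A$ for all conjugate exponents $p,p'$. For every $f\in\mathbb R^n$ and $B\ge1$, one can keep at most $4B(1+\sqrt{(\log n)/2})$ terms of the expansion of $f$ so that, for every $p\in[1,\infty]$, the $\ell_p$ error is at most $3AJ$ times that of the best $B$-term representation.*

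For a fixed compactly supported wavelet, $J=O(\log n)$ and $A=O(1)$ (Guha & Harb, 2008, Proposition 1 and Lemma 4). We therefore obtain their $O(\log n)$ guarantee with $O(B\sqrt{\log n})$ terms.

## 5 CONCLUSIONS

With dynamic ϵ, the error norm need not be chosen before the index is built. A polylogarithmic increase in size gives a factor of 2 under all symmetric norms, and no sublinear size guarantees a smaller constant. Above 2, the necessary increase is logarithmic for symmetric norms and square-root-logarithmic for $\ell_p$ norms.

The exact order of the size at $C=2$ remains open, between the bounds in Table 1. Our constructions are offline and their constants are not optimized, so one-pass versions and an empirical study are natural next steps. Concave costs, such as the mean logarithm of the error, are not norms and are not covered.

## REFERENCES

J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Sample-optimal density estimation in nearly-linear time. In *SODA*, 2017.

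F. Alpay and L. Sarıoğlu. Residual-entropy accounting for routed atom-budgeted learned indexes. arXiv:2605.29061, 2026.

D. Chen, W. Li, Y. Li, B. Ding, K. Zeng, D. Lian, and J. Zhou. Learned index with dynamic ϵ. In *ICLR*, 2023.

Y. Chen and Y. Zhang. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

L. A. Croquevielle, R. Sokolovskii, and T. Heinis. Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629, 2026.

K. Fan. Maximum properties and inequalities for the eigenvalues of completely continuous operators. *PNAS*, 37, 1951.

P. Ferragina, F. Lillo, and G. Vinciguerra. Why are learned indexes so effective? In *ICML*, 2020.

P. Ferragina and G. Vinciguerra. The PGM-index: A fully-dynamic compressed learned index with provable worst-case bounds. *PVLDB*, 13(8), 2020.

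A. Galakatos, M. Markovitch, C. Binnig, R. Fonseca, and T. Kraska. FITing-Tree: A data-aware index structure. In *SIGMOD*, 2019.

A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.

S. Guha and B. Harb. Approximation algorithms for wavelet transform coding of data streams. *IEEE Transactions on Information Theory*, 54(2), 2008. Numbering as in arXiv:cs/0604097.

S. Gupta, J. Moondra, and M. Singh. Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". In *EC*, 2023.

T. Kraska, A. Beutel, E. H. Chi, J. Dean, and N. Polyzotis. The case for learned index structures. In *SIGMOD*, 2018.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

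S. Zeighami and C. Shahabi. Towards establishing guaranteed error for learned database operations. In *ICLR*, 2024.

# APPENDIX

- Sec. A: the **factor 2** (Lemma 1 and Theorem 1).
- Sec. B: the **size bounds and the algorithm** (Lemmas 2 and 3, Theorem 2).
- Sec. C: the **lower bounds** (Lemma 4, Theorem 3 and Proposition 4).
- Sec. D: the **wavelet** application (Proposition 5).

## A PROOF OF THEOREM 1

### A.1 Proof of Lemma 1

**Blocks.** Number the positions of the cell $1,\dots,m$, and let $D(i)=\min(i,m+1-i)$. We use a Whitney-type decomposition. In the left half, the block that starts at $s$ has $1+\lfloor s/800\rfloor$ keys, truncated at the middle. The right half is treated symmetrically. The starting points grow geometrically, so there are $O(\log(2m))$ blocks.

Single-key blocks are fitted exactly. Consider a block $B$ with $b\ge2$ keys, and put $D_B=\min_{i\in B}D(i)$. Then $b-1\le D_B/800$, so $D_B\ge800$. The *windows* $W_-$ and $W_+$ of $B$ are the $\lceil D_B/2\rceil$ keys immediately to its left and to its right. Both lie within the cell. Let $P_\pm$ be the centroid of the points $(x_j,j)$ with $j\in W_\pm$.

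**The fit.** Call a probability vector $q$ on $B$ *admissible* if $q_j\le3/(2b)$ for all $j$. For such a $q$, put $Z=\sum_jq_j(x_j,j)$. Predict on $B$ with the polygonal line $P_-ZP_+$, clipped to the range $[\min B,\max B]$. This uses at most four segments.

The errors $v_i(q)$ are continuous in $q$. We choose an admissible $q^\circ$ that minimizes $\sum_{i\in B}v_i(q)$, and set $v_i=v_i(q^\circ)$. This choice depends only on the keys.

**Reduction to $a\ge0$.** If $a<0$, then $|r_i|+|r_j|\ge|r_i-r_j|\ge|i-j|$. The intervals $[i-|r_i|,i+|r_i|]$ therefore meet pairwise, and so they have a common point. The constant line at that height has no larger error at any key. Hence we may assume $a\ge0$.

**A pointwise bound.** Let $\delta=1/200$. We claim that for every admissible $q$ and every $i\in B$, there are $\lambda_i\in[0,\delta]$ and a window $W(i)\in\{W_-,W_+\}$ such that

$$v_i(q)\le\big|r_i-(1-\lambda_i)\langle q,r\rangle-\lambda_i\operatorname{avg}_{W(i)}r\big|.\tag{3}$$

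Suppose that $x_i$ is at least the abscissa of $Z$; the other case is symmetric. Let $\hat y$ be the clipped prediction, and let $(x',\hat y)=(1-\lambda_i)Z+\lambda_iP_+$ be the point of $ZP_+$ at that height. The point $P_+$ is at least $D_B/4$ higher than $Z$, while $\hat y$ is at most $b-1$ higher. Thus $\lambda_i\le\delta$.

Since $\ell$ is affine, the expression inside the absolute value in (3) equals

$$r_i-(\ell(x')-\hat y)=a(x_i-x')+(\hat y-i).$$

If no clipping occurs, then $x'=x_i$. Otherwise $x'\le x_i$ and $\hat y=\max B\ge i$, so both terms are nonnegative. This proves (3).

We now assign weights for each block $B$, according to $t=|T\cap B|$.

**Case $t\le0.6b$.** For each $i\in T\cap B$, apply (3) with $q^\circ$ and use the triangle inequality. This puts weight 1 on $i$, weights $(1-\lambda_i)q^\circ$ on $B$, and weight $\lambda_i$ spread evenly over $W(i)$. The total is $2t$. Each key of $B$ receives at most $1+3t/(2b)\le1.9$.

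**Case $t>0.6b$.** Let $\bar r$ and $\tilde r$ be the mean and a median of $r$ on $B$, and put $c=(\bar r+\tilde r)/2$. The median lies between the averages of the lower and upper halves of the values, where the middle value is shared if $b$ is odd. It is therefore a weighted mean with weights at most $2/b$. Hence $c=\langle q,r\rangle$ for some admissible $q$.

Let $\sigma_i\in\{\pm1\}$ be the sign of $r_i-\bar r$, and let $\bar\sigma$ be the mean of these signs. Then

$$\sum_B|r_i-\bar r|=\sum_B(\sigma_i-\bar\sigma)r_i,\qquad\sum_B|r_i-\tilde r|\le\sum_B|r_i|.$$

Consequently,

$$\sum_B|r_i-c|\le\sum_B\frac{1+|\sigma_i-\bar\sigma|}{2}\,|r_i|.$$

These weights are at most $3/2$. Their sum is at most $b$, because $\sum_B|\sigma_i-\bar\sigma|=b(1-\bar\sigma^2)$. By the choice of $q^\circ$ and by (3),

$$\sum_{T\cap B}v_i\le\sum_Bv_i(q)\le\sum_{i\in B}\Big(|r_i-c|+\delta\langle q,|r|\rangle+\delta\operatorname{avg}_{W(i)}|r|\Big).$$

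The total weight is at most $(1+2\delta)b\le2t$. Each key of $B$ receives at most $1.5(1+\delta)\le1.9$.

**Weight received through windows.** In both cases, each key $i\in B$ spreads weight at most $\delta$ over one window. Suppose that $j$ lies in this window. Then $j$ is within $\lceil D_B/2\rceil+b-1\le0.6D_B$ of every key of $B$. Since $D$ is 1-Lipschitz, $0.4D_B\le D(j)\le1.6D_B$.

It follows that $0<|i-j|\le1.5D(j)$, and that $i$ sends at most $2\delta/D_B\le3.2\delta/D(j)$ to $j$. Over all blocks, there are at most $3D(j)$ such keys $i$. So $j$ receives at most $9.6\delta<0.05$ through windows. Adding the weights of all blocks gives $w_j\le1.95$ and $\sum_jw_j\le2|T|$. □

### A.2 The Partition

Given $\Gamma>1$, define

$$\mathcal K=\{\min(n,\lfloor N\Gamma^t\rfloor):t=0,1,\dots,\lceil\log(n/N)/\log\Gamma\rceil\}.$$

Each integer $k\in[N,n]$ has some $k'\in\mathcal K$ with $k\le k'\le\Gamma k$. For $k'\in\mathcal K$, let $\mathbf S_{k'}$ be a competitor that minimizes $\mathrm{top}_{k'}$. Let $\mathbf S_\infty$ minimize the maximum error among indexes with at most $3N$ segments. These minima exist, since each of the finitely many partitions gives a finite-dimensional best approximation problem.

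For $k\le N$, give each of the $k$ worst keys of a competitor its own exact segment. This adds at most $2k$ segments and leaves a maximum error of at most $\mathrm{top}_k(e^*)/k$. Hence

$$k\,\|e(\mathbf S_\infty)\|_\infty\le\mathrm{top}_k(e^*)\qquad(k\le N).\tag{4}$$

Cut $[n]$ at all segment boundaries of $\mathbf S_\infty$ and of the $\mathbf S_{k'}$, and also after every $\lceil n/N\rceil$ keys. This gives $O(N(1+L/\log\Gamma))$ cells, each of which is clean for all these indexes.

### A.3 Completing the Proof

Take $\Gamma=2/1.95$ and fit each cell by Lemma 1. The resulting index $\mathbf S$ has $O(NL^2)$ segments. Fix $k$ and a competitor, and let $T$ be the set of the $k$ worst keys of $\mathbf S$.

If $k\le N$, apply Lemma 1 in each cell to the line of $\mathbf S_\infty$. With (4), this gives

$$\mathrm{top}_k(e(\mathbf S))\le2k\|e(\mathbf S_\infty)\|_\infty\le2\,\mathrm{top}_k(e^*).$$

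If $k>N$, apply it to the lines of $\mathbf S_{k'}$, where $k\le k'\le\Gamma k$, and concatenate the weights into a vector $w$. The vector $\frac{k'}{2k}w$ has entries at most 1 and sum at most $k'$. By (F2) and the optimality of $\mathbf S_{k'}$,

$$\mathrm{top}_k(e(\mathbf S))\le\langle w,e(\mathbf S_{k'})\rangle\le\tfrac{2k}{k'}\mathrm{top}_{k'}(e(\mathbf S_{k'}))\le\tfrac{2k}{k'}\mathrm{top}_{k'}(e^*)\le2\,\mathrm{top}_k(e^*).$$

The theorem follows from (F3). □

## B PROOF OF THEOREM 2

### B.1 Proof of Lemma 2

A single key is fitted exactly, so let $m\ge2$. Let $u_i$ be $i$ minus the mean position of the cell, and put $\mu=\sum u_ix_i/\sum u_i^2$. Since the keys increase, $\mu>0$.

Split the cell into $\min(K,m)$ consecutive blocks of nearly equal size. Positions within a block differ by at most $m/K$. On a block $B$, with bars denoting means over $B$, predict

$$\hat y_i=\bar\imath+(x_i-\bar x)/\mu,$$

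clipped to $[\min B,\max B]$. This takes at most three segments per block, and $v_i\le\min(|\hat y_i-i|,\,m/K)$.

Fix a line, and put $\rho=\operatorname{avg}_{\rm cell}|r|$ and $\beta=\sum u_ir_i/\sum u_i^2=a\mu-1$. Since $|u_i|\le(m-1)/2$ and $\sum u_i^2=m(m^2-1)/12$, we have $|\beta|\le6\rho/m$. Direct substitution gives

$$(1+\beta)(\hat y_i-i)=(r_i-\bar r)-\beta(i-\bar\imath).$$

Therefore

$$v_i\le|1+\beta|v_i+|\beta|v_i\le|r_i-\bar r|+|\beta|\frac m{2K}+|\beta|\frac mK\le|r_i|+\operatorname{avg}_B|r|+\frac{9\rho}K.\qquad\square$$

### B.2 Parameters and Part (a)

Set $K=\lceil24/\eta\rceil$, $\kappa=2+9/K$ and $\gamma=\sqrt{C/(2+\eta/2)}$. Since $\kappa(1+1/K)\le2+12/K\le2+\eta/2$,

$$\kappa\gamma^2(1+1/K)\le C.\tag{5}$$

Moreover, $\gamma^2\ge1+\eta/5$ for $C\le3$, and $\gamma^2=C/2.5$ for $C\ge3$. So $\log\gamma=\Omega(\log(C/2))$.

For part (a), use the partition of Appx. A.2 with $\Gamma=\gamma^2$, and fit each cell by Lemma 2. The resulting index $\mathbf S$ has $O(KN\Lambda)$ segments. By (F1), it is within a factor $\kappa$ of $\mathbf S_\infty$ and of each $\mathbf S_{k'}$ in every symmetric norm.

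For $k\le N$, (4) gives $\mathrm{top}_k(e(\mathbf S))\le\kappa\,\mathrm{top}_k(e^*)$. For $k>N$,

$$\mathrm{top}_k(e(\mathbf S))\le\kappa\,\mathrm{top}_{k'}(e(\mathbf S_{k'}))\le\kappa\,\mathrm{top}_{k'}(e^*)\le\kappa\gamma^2\,\mathrm{top}_k(e^*).$$

Now apply (5) and (F3). □

### B.3 Proof of Lemma 3

Join each $i$ to its at most $Q-1$ exceptions. Every subgraph of this graph has average degree at most $2(Q-1)$, so there is an independent set of size $t\ge P/(2Q)$. Relabel its members $1,\dots,t$ in increasing order of $s_i=1/p_i$, and put $\varphi_i(s)=\log\|v^i\|_{1/s}$. Independence gives

$$\varphi_i(s_i)\ge\varphi_j(s_i)+\log\gamma\qquad(j\ne i).$$

In particular, the $s_i$ are distinct.

By Hölder's inequality, $\varphi_i$ is convex on $[0,1]$ with slopes in $[0,\log d]$. Choose a subgradient $g_i\in[0,\log d]$ of $\varphi_i$ at $s_i$, and put $\Delta_i=s_{i+1}-s_i$. Then

$$\varphi_{i+1}(s_{i+1})\ge\varphi_i(s_i)+g_i\Delta_i+\log\gamma,\qquad\varphi_i(s_i)\ge\varphi_{i+1}(s_{i+1})-g_{i+1}\Delta_i+\log\gamma.$$

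Adding these gives $(g_{i+1}-g_i)\Delta_i\ge2\log\gamma$. By the Cauchy–Schwarz inequality,

$$(t-1)\sqrt{2\log\gamma}\le\Big(\sum_i(g_{i+1}-g_i)\Big)^{1/2}\Big(\sum_i\Delta_i\Big)^{1/2}\le\sqrt{\log d}.\qquad\square$$

### B.4 The Algorithm and Part (b)

Put $d=n/N$, $Q=(K+1)N$, $G=\max(1,\lceil\log d/\log\gamma\rceil)$, and

$$R=N+2Q\Big(1+\sqrt{\tfrac{\log d}{2\log\gamma}}\Big).$$

Write $v^I$ for the error vector that Lemma 2 produces on a cell $I$.

**Algorithm: Merging with Vetoes**

1. Start with $n$ single-key cells.
2. While there are more than $6R$ cells:
   - Pair consecutive cells, leaving at most one unpaired. The unions with at most $d$ keys are the *candidates*.
   - Let $\theta_p$ denote the $Q$-th largest value of $\|v^I\|_p$ among the candidates.
   - Veto $I$ if $\|v^I\|_p>\gamma\theta_p$ for some $p$ with $1/p\in\{0,1/G,\dots,1\}$.
   - Merge the candidates that are not vetoed.
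3. Fit each cell by Lemma 2.

**Size and Time.** Consider a round with $m>6R$ cells. Fewer than $N$ pairs have more than $d$ keys, so there are at least $Q$ candidates. For each $p$, fewer than $Q$ candidates exceed $\theta_p$. Lemma 3 therefore applies to the vetoed candidates and bounds their number by $R-N$.

At most $(m+1)/2+R\le3m/4$ cells remain after the round. Hence there are $O(L)$ rounds, each costing $O(nG)$ operations with linear-time selection. The output has at most $18KR=O(\eta^{-2}N\sqrt\Lambda)$ segments.

**Error.** Fix $p<\infty$ and a competitor. Choose a grid exponent $\tilde p$ with $0\le1/\tilde p-1/p\le1/G$. Every candidate satisfies

$$\|v^I\|_p\le\|v^I\|_{\tilde p}\le d^{1/G}\|v^I\|_p\le\gamma\|v^I\|_p.$$

Thus a merged candidate has $\|v^I\|_p\le\gamma\theta_{\tilde p}\le\gamma^2\theta_p$.

By Lemma 2 and (F1), a clean interval $I$ has $\|v^I\|_p\le\kappa\|e^*|_I\|_p$. The candidates of a round are disjoint, so at most $N-1$ of them are not clean. At least $KN$ of the $Q$ largest are therefore clean, and in every round

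$$KN\,\theta_p^p\le\kappa^p\|e^*\|_p^p.$$

The clean final cells contribute at most $\kappa^p\|e^*\|_p^p$ to $\|e(\mathbf S)\|_p^p$. There are fewer than $N$ other final cells, and each was created by a merge. Hence, by (5),

$$\|e(\mathbf S)\|_p\le\kappa\,(1+\gamma^{2p}/K)^{1/p}\|e^*\|_p\le\kappa\gamma^2(1+1/K)\|e^*\|_p\le C\|e^*\|_p.$$

Letting $p\to\infty$ with the competitor fixed covers the maximum norm. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Lemma 4

Number the keys of the twin from 0, and put $u=m/2$. For $0\le t<u$, the keys $t$, $t+u$, $t+2u$ have consecutive differences $u-h/2$ and $u+h/2$.

If $a\ge1/2$, then $r_t-2r_{t+u}+r_{t+2u}=ah\ge h/2$. If $a<1/2$, then $r_t-r_{t+2u}=2u(1-a)\ge h$. In both cases, the three absolute residuals sum to at least $h/4$. There are $m/2$ disjoint triples. □

### C.2 Proof of Theorem 3(a)

Let $h=\lceil100/(2-C)\rceil$ and $P=6h^2$. The claim is trivial if $n<P$. Otherwise form $\lfloor n/P\rfloor\ge n/(2P)$ periods of $P$ keys. In the middle third of each, place one tooth of height $h$ and width $2h$.

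The line $y=x$ has total error at most $n/3$, and the line $y=x-h/2$ has maximum error at most $h/2$. An index satisfying (2) thus has total error at most $4n$ and maximum error at most $C(h/2+1)$.

Consider an uncut period with line $\ell$. At the first key $x$ of its tooth,

$$\ell(x)-x\le C(h/2+1)-h\le-48.$$

The function $\ell(x)-x$ is affine, so it is at most $-48$ throughout the first third or throughout the last third of the period. The period then has total error at least $16P$. So at most $n/(4P)$ periods are uncut, and at least $n/(4P)$ contain a segment boundary. □

### C.3 Proof of Theorem 3(b)

Put $g=\lfloor(N-2)/2\rfloor\ge N/5$ and $\lambda=\lceil\log C\rceil+9$. The dataset has groups $G_0,\dots,G_J$, where $G_j$ consists of $g$ adjacent twins whose teeth have height $h_j$ and width $m_j$. Each group has its own norm $\|\cdot\|_{(j)}$, as shown in Table 2.

Table 2: Parameters of the hard datasets, with $J/0=\infty$.

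| Family | $h_j$ | $m_j$ | Norm of group $j$ | $F(J)$ |
|---|---|---|---|---|
| $\ell_p$ | $H2^{\lambda(J^2-j^2)}$ | $2H2^{\lambda(J^2+2Jj)}$ | $\ell_{J/j}$ | $J^2$ |
| Symmetric | $H2^{\lambda(J-j)}$ | $2H2^{\lambda(J+2j)}$ | $\mathrm{top}_{2gm_j}$ | $J$ |

Let $J\ge1$ be the largest integer with $4N2^{3\lambda F(J)+\lambda}\le n$. If there is none, then $L=O(\log C)$ and we need only the bound $\Omega(N)$. In that case take $x_i=i^2$ for $i\le N$ and continue linearly. Then $N$ segments give zero error, and zero error requires at least $N/2$ segments.

Otherwise, the groups contain $Hn_1\le2|G_J|$ keys, where $n_1\le4N2^{3\lambda F(J)}$ does not depend on $H$. Take $H=\lfloor n/n_1\rfloor\ge2^\lambda$ and pad with undisplaced keys. Then $n\le2Hn_1\le4|G_J|$.

Let $V_j=\|h_j\mathbf 1_{G_j}\|_{(j)}$. Substituting the parameters shows that the ratio $\|h_i\mathbf 1_{G_i}\|_{(j)}/V_j$ is $2^{-\lambda(i-j)^2}$ in the first family and $2^{-\lambda|i-j|}$ in the second.

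Consider the competitor that fits the $2g$ teeth of $G_j$ exactly and uses $y=x$ elsewhere. It has at most $N$ segments. Summing the ratios over $i\ne j$, and using $h_J=H$, we obtain

$$\|e^*\|_{(j)}\le4\cdot2^{-\lambda}V_j,\qquad\|\mathbf 1\|_{(j)}\le4\|\mathbf 1_{G_J}\|_{(j)}\le4V_j/H\le4\cdot2^{-\lambda}V_j.$$

So (2) forces $\|e(\mathbf S)\|_{(j)}\le8C2^{-\lambda}V_j\le V_j/64$.

Suppose that $\mathbf S$ leaves at least half of the twins of $G_j$ uncut. By Lemma 4, its mean error on $G_j$ is at least $h_j/32$. Then (F1) gives $\|e(\mathbf S)\|_{(j)}\ge V_j/32$, a contradiction.

Every group therefore contains more than $g/2$ boundaries, and $\mathbf S$ has $\Omega(N(J+1))$ segments. The maximality of $J$ gives $F(J+1)=\Omega(1+L/\lambda)$, which yields both bounds. □

### C.4 Proof of Proposition 4

Let $h=\lfloor160C\rfloor+1$. The claim is trivial if $n<1024h^2$. Otherwise begin with two *wide* twins whose teeth have height $h$ and width $m=2\lfloor n/16\rfloor\ge n/10$. Follow them with $b=\lfloor n/(1024h^2)\rfloor$ *narrow* twins whose teeth have height $16h$ and width $32h$, and pad to $n$ keys.

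A competitor with five segments fits the four wide teeth exactly and uses $y=x$ afterwards. Its total error is at most $64hb\cdot16h\le n$. So (2) allows a total error of at most $2Cn$.

If $\epsilon\ge h$, the line $y=x$ covers the first $4m$ keys within ϵ. At most two segments of an ϵ-minimal index meet these keys, since otherwise substituting this line would save a segment. One wide twin is then uncut, and Lemma 4 gives a total error of at least $nh/80>2Cn$.

Hence $\epsilon<h$. By Lemma 4, an uncut narrow twin has mean error at least $h$. So every narrow twin is cut, and the index has at least $b=\Omega(n/C^2)$ segments. □

## D PROOF OF PROPOSITION 5

If $n<2B$, keep all terms. Otherwise put $v^i=\langle f,\psi_i\rangle\psi_i$, and let $\theta_p$ be the $2B$-th largest value of $\|v^i\|_p$. Keep $v^i$ if $\|v^i\|_p>2\theta_p$ for some $p$. Lemma 3, with $Q=2B$, $\gamma=2$ and $d=n$, gives the size bound.

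Fix $p<\infty$. As in Guha & Harb (2008), Hölder's inequality and the bound on overlaps give, for every vector $z$ and every set $U$,

$$\sum_i\|\langle z,\psi_i\rangle\psi_i\|_p^p\le A^pJ\|z\|_p^p,\qquad\Big\|\sum_{i\in U}v^i\Big\|_p^p\le J^{p-1}\sum_{i\in U}\|v^i\|_p^p.$$

Let $f^*$ be any combination of the $\psi_i$ with $i\in T$, where $|T|\le B$. Put $E=A^pJ\|f-f^*\|_p^p$. The first inequality, with $z=f-f^*$, gives $\sum_{i\notin T}\|v^i\|_p^p\le E$.

At least $B$ of the $2B$ largest terms lie outside $T$, so $B\theta_p^p\le E$. The discarded terms inside $T$ thus contribute at most $2^pE$. By the second inequality, our error is at most

$$\big(J^{p-1}(1+2^p)E\big)^{1/p}\le3AJ\|f-f^*\|_p.$$

Letting $p\to\infty$ with $f^*$ fixed completes the proof. □
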